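\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[nohead]{geometry}
\usepackage{enumitem}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{The Price of Public Payments:\\ A Tight Factor of Two for Monotone, Separable Signaling Concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces bidders with independent values who care about an aftermarket's belief about their own value. If payments are public and nobody can be charged more than the outcome is worth to her, every payment certifies a lower bound on the payer's value. We determine how much revenue this can cost. When reputational payoffs are additively separable and winners prefer higher beliefs, the seller keeps at least half of the optimal revenue with hidden payments. The guarantee is attained in dominant strategies with bounded payments, and no Bayesian mechanism improves on it in the worst case, for any number of bidders. The same tight factor holds relative to cutoff mechanisms when only the winner enters the aftermarket and her payoff increases in her value and in the belief. Without monotonicity, the worst-case share is exactly $1/(n+1)$ for $n$ bidders with separable, nonnegative, winner-only reputational payoffs. Without separability, no positive share of the unrestricted optimum can be guaranteed.
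\end{abstract}

\section{Introduction}

Bidders for a company, a licence or a work of art often care about what outsiders infer from the sale. A seller can charge for this reputation, provided she controls what outsiders learn. Payments are a threat to that control. They must vary with the bidders' values in order to provide incentives, and in many sales they have to be published.

\citet{BP26} show that publication is almost harmless when transfers are unrestricted. Any outcome with hidden transfers can be approximated, in approximate equilibrium, with public ones. Their mechanism settles accounts on an event of small probability $\delta$, through payments of order $1/\delta$. They leave open what survives when transfers are limited.

We impose the limit that first-price, second-price and English auctions respect: nobody pays more than the outcome is worth to her. With hidden transfers, this ex post participation constraint is free. With public transfers it is not, because an observer who sees a payment can rule out every type who would have refused to make it. A high type can then be charged a high price, or she can be pooled with lower types to improve their reputation, but not both at the same time. Noise in the payments does not remove this conflict.

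Our main result measures its cost exactly. Suppose that values are independent, that reputational payoffs are additively separable from values, and that winners prefer stochastically higher beliefs. Then \emph{a seller with public payments can always keep half of the optimal revenue with hidden payments, and one half is the best possible guarantee for every number of bidders}. Priors may be asymmetric and irregular, losers may care about their reputation too, and payoffs may depend on the whole posterior about one's own value. The guarantee holds bidder by bidder, for payments and surplus simultaneously. It is delivered by a mechanism with bounded payments in which truth-telling is optimal for every realization of the mechanism's randomness. The matching upper bound applies to all mechanisms with ex post participation.

A factor of two is already lost with one bidder. The difficulty is to lose nothing more when bidders compete. Selling the object and selling reputation separately does not achieve this, since a winner's reputation comes from having beaten her rivals. The usual reduction from many bidders to one loses a further constant, and a second-price rule discloses information about the losers. We use a sequential sale in which an accepted offer can be displaced by a later one. The order of the bidders is drawn so that each is displaced no more often than she can afford to be.

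Two further theorems describe the reach of the result when only the winner enters the aftermarket. Her payoff may then depend on her value and on the belief in any increasing way, and the seller still keeps half of the revenue of every cutoff mechanism in the sense of \citet{Dworczak}. Against unrestricted mechanisms, however, neither assumption of the main theorem can simply be dropped. Without monotonicity, the exact guarantee for nonnegative reputational payoffs falls to $1/(n+1)$ with $n$ bidders. Without separability it falls to zero, even with one bidder.

\medskip

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} proves the three theorems and identifies the outcomes that can be approximated without loss. Section~\ref{sec:conc} lists what remains open.

\section{Related Literature}\label{sec:lit}

The question comes from \citet{BP26}. Their payoffs are more general than ours, since they may depend on the joint posterior and on the winner's identity. Their theorem allows unbounded transfers and gives no guarantee under ex post participation. Separable reputational payoffs are studied by \citet{GM} and \citet{BT}, who compare auction formats and disclosure rules. \citet{BP25} decompose revenue into a standard part and a signaling part, and we use this decomposition. \citet{CP} and \citet{Dworczak} design allocation and disclosure jointly when the winner's continuation payoff depends on her type. Theorem~\ref{thm:cutoff} bounds what public payments and ex post participation can cost in the class of mechanisms introduced by the latter.

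\medskip

The closest work on public payments under ex post participation is \citet{EEM}. Among strategy-proof auctions that maximize surplus or revenue, they minimize the mutual information between the price and the winner's value. They find that stochastic payments are optimal under interim participation, while ex post participation leads to the second-price auction. The observation that ex post participation limits how well a price can be disguised is therefore theirs. In our model beliefs enter the bidders' payoffs, the seller may change the allocation, and the comparison is with the optimum under hidden payments.

\medskip

Our methods draw on approximate mechanism design. The representation of an allocation rule by random prices in quantile space goes back to \citet{Myerson} and \citet{BR}. Offering each bidder the price that matches her ex ante probability of winning is due to \citet{CHMS}. Equalizing the probabilities with which bidders receive offers is an idea of \citet{Alaei}, random arrival times are used for a similar purpose by \citet{LS}, and \citet{BHK} study sales that can be cancelled. In these papers the information released by a sale does not affect payoffs. \citet{BILL} prove welfare guarantees for auctions followed by trade, but do not compare hidden and public payments.

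\section{Preliminaries}\label{sec:model}

A seller has one object and faces $n\geq1$ agents. Values are independent, and $v_i$ has an arbitrary distribution with compact support $V_i\subset\mathbb R_+$. The allocation is $k\in\{0,1,\dots,n\}$, where $0$ means no sale. After the mechanism, an aftermarket holds a posterior $\mu_i\in\Delta(V_i)$ about $v_i$. Agent $i$ pays $t_i$, and her utility is $g_i(v_i,k,\mu_i)-t_i$, where the \emph{gross payoff} is
\[
g_i(v,k,\mu)=u_i(v,\mu)\one_{\{k=i\}}+\Psi_i(\mu)\one_{\{k\neq i\}}.
\]
The functions $u_i$ and $\Psi_i$ are bounded and Borel, $u_i$ is continuous and nondecreasing in $v$, and $\Psi_i\geq0$. The outside option is zero. For example, an agent who walks away may forfeit the object and be held to the least favorable belief, whose payoff is normalized to zero.

Write $\mu\preceq\mu'$ if $\mu'$ first-order stochastically dominates $\mu$. Payoffs are
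\begin{itemize}[nosep]
\item \emph{separable} if $u_i(v,\mu)=v+\Phi_i(\mu)$;
\item \emph{monotone} if $u_i(v,\mu)\leq u_i(v,\mu')$ whenever $\mu\preceq\mu'$;
\item \emph{winner-only} if $\Psi_i=0$,
\end{itemize}
in each case for all $i$. Monotonicity places no restriction on $\Psi_i$.

\paragraph{Mechanisms with Signals.} By the revelation principle we consider direct mechanisms. A mechanism maps reports and a random draw to an allocation $k$, transfers $\mathbf t$, and a signal $s$ in a standard Borel space. Let $Q_i(v)$ and $T_i(v)$ be agent $i$'s probability of winning and her expected payment, assumed finite, when she reports $v$ and the others are truthful. Let $U_i(v)$ be her interim utility from truth-telling. In a \emph{signaling mechanism}, the aftermarket updates by Bayes' rule on $(k,s)$. Such a mechanism is \emph{admissible} if truth-telling is a Bayes--Nash equilibrium and $U_i\geq0$ for all $i$. Let $R^s$ be the supremum of expected revenue over admissible signaling mechanisms.

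\paragraph{Mechanisms with Public Transfers.} In a \emph{public transfers mechanism}, the aftermarket updates on $(k,s,\mathbf t)$.\footnote{\citet{BP26} do not allow a separate signal in this case. Remark~\ref{rem:nosignal} removes it at an arbitrarily small cost.} The mechanism satisfies \emph{ex post participation} if, under truthful play,
\[
t_i\leq g_i(v_i,k,\mu_i)\quad\text{almost surely, for all }i.
\]
It is \emph{admissible} if it satisfies this condition in addition to the two above. Let $R^p$ be the supremum of expected revenue over admissible public transfers mechanisms. Clearly $R^p\leq R^s$. A mechanism is \emph{universally truthful} if, given the aftermarket's updating rule, truth-telling is optimal for every realization of the random draw and all reports of the others.

Imposing ex post participation on signaling mechanisms would not change $R^s$. Charging $g_i(v,k,\mu_i)-U_i(v)$ after report $v$ satisfies the constraint and leaves $T_i$ and all beliefs unchanged. With public transfers the constraint has the following consequence. Put $\underline g_i(k,\mu)=g_i(\min\operatorname{supp}\mu,k,\mu)$.

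\begin{lem}\label{lem:cert}
A public transfers mechanism with ex post participation satisfies $t_i\leq\underline g_i(k,\mu_i)$ almost surely.
\end{lem}

\begin{proof}
Conditional on $(k,s,\mathbf t)$, the payment is fixed and $v_i$ has distribution $\mu_i$. Thus $t_i\leq g_i(v,k,\mu_i)$ for $\mu_i$-almost every $v$. By continuity, this holds on the whole support of $\mu_i$.
\end{proof}

\paragraph{Quantiles.} For $x\in[0,1]$ let $w_i(x)=\max\{v\in V_i:\Pr(v_i\geq v)\geq x\}$. This function is nonincreasing and left-continuous. To a report $v$ we attach the quantile $x_i=\Pr(v_i>v)+\xi_i\Pr(v_i=v)$, where $\xi_i$ is an independent uniform draw from $[0,1]$. Under truth-telling, $x_i$ is uniform and $w_i(x_i)=v_i$ almost surely. For every $r\in[0,1]$ and every $\xi_i$,
\begin{equation}\label{eq:price}
v>w_i(r)\ \Rightarrow\ x_i<r,\qquad\qquad v<w_i(r)\ \Rightarrow\ x_i\geq r.
\end{equation}
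The next lemma is the usual payment bound, in a form that covers arbitrary priors. We omit the agent's index.

\begin{lem}\label{lem:rev}
Let $(c,s)$ be a random pair with $c\in[0,1]$, let $u(v,s)$ be bounded, measurable and continuous in $v$, and let $N:V\to\mathbb R$ be measurable. Put
\[
W(x,x')=\E\big[u(w(x),s)\one_{\{x'<c\}}\big]-N(w(x')).
\]
If $W(x,x)\geq\max\{W(x,x'),0\}$ for all $x,x'$ in a set $X\subset(0,1)$ of full measure, then $\E[N(v)]\leq\E[c\,u(w(c),s)]$.
\end{lem}

\begin{proof}
Take $x=x_0<\dots<x_m$ in $X$ and put $x_{m+1}=1$. Adding the inequalities $W(x_j,x_j)\geq W(x_j,x_{j+1})$ for $j<m$ and $W(x_m,x_m)\geq0$ gives
\[
N(w(x))\leq\sum_{j=0}^m\E\big[u(w(x_j),s)\one_{\{x_j<c\leq x_{j+1}\}}\big].
\]
As the mesh tends to zero, the right side tends to $\E[u(w(c),s)\one_{\{x<c\}}]$, by left-continuity of $w$ and bounded convergence. Now integrate over $x$.
\end{proof}

\section{Results}\label{sec:results}

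We begin with the main theorem. We then turn to payoffs that are not separable, and to the limits of the guarantee.

\begin{thm}[The Price of Public Payments]\label{thm:main}
For every $n\geq1$:
\begin{enumerate}[label=(\roman*)]
\item Suppose that payoffs are separable and monotone, and let $\Gamma$ be an admissible signaling mechanism. There is an admissible, universally truthful public transfers mechanism, with $|t_i|\leq\sup|g_i|$, in which each agent's ex ante expected payment and gross payoff are at least half of their values in $\Gamma$. In particular, $R^p\geq R^s/2$.
\item For every $\gamma>1/2$ there are identically distributed values and separable, monotone payoffs with $R^p<\gamma R^s$. One can take $\Phi_i$ to be a continuous, concave, nondecreasing function of the posterior mean, and either $\Psi_i=\Phi_i$ or $\Psi_i=0$.
\end{enumerate}
\end{thm}

\begin{proof}
We start with (ii). Let $V_i=\{0,1\}$, $\Pr(v_i=1)=\varepsilon^2$, and $\Phi_i(\mu)=\min\{\mu(1),\varepsilon\}$.

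Consider a signaling mechanism that sends no signal and visits the agents in order until the object is sold. A visited agent wins for sure if she reports $1$, and with probability $\varepsilon/(1+\varepsilon)$ if she reports $0$. She therefore wins with probability $\varepsilon$, and a winner has posterior $\mu_i(1)=\varepsilon$. Charge every agent her realized reputational payoff, and charge $Q_i(1)-Q_i(0)$ in addition after report $1$. This mechanism is admissible, so as $\varepsilon\to0$,
\[
R^s\geq\sum_{i=1}^n(1-\varepsilon)^{i-1}\Big(\varepsilon^2+\frac{\varepsilon^2}{1+\varepsilon}\Big)=(2-o(1))\,n\varepsilon^2 .
\]
With public transfers, Lemma~\ref{lem:cert} gives $t_i\leq\mu_i(1)$ when $\mu_i(1)<1$, and $t_i\leq1+\varepsilon$ when $\mu_i(1)=1$. In both cases $t_i\leq(1+\varepsilon)\mu_i(1)$. Since $\E[\mu_i(1)]=\varepsilon^2$, we get $R^p\leq(1+\varepsilon)n\varepsilon^2$. This proves (ii).

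\medskip

The proof of (i) has six steps.

\medskip\noindent\textbf{Step 1: two cutoffs for each agent.} Define the net payment in $\Gamma$ by
\[
N_i(v)=T_i(v)-\E_\Gamma\big[\Phi_i(\mu_i)\one_{\{k=i\}}+\Psi_i(\mu_i)\one_{\{k\neq i\}}\,\big|\,i\text{ reports }v\big].
\]
Type $v$ obtains $vQ_i(v')-N_i(v')$ from report $v'$, so $Q_i$ is nondecreasing. Hence there is a random variable $c_i\in[0,1]$ with $\Pr(c_i>x)=Q_i(w_i(x))$ for almost every $x$. By Lemma~\ref{lem:rev},
\begin{equation}\label{eq:hidden}
\E_\Gamma[t_i]\leq\E[c_iw_i(c_i)]+\E_\Gamma\big[\Phi_i(\mu_i)\one_{\{k=i\}}\big]+\E_\Gamma\big[\Psi_i(\mu_i)\one_{\{k\neq i\}}\big].
\end{equation}
Put
\[
q_i=\E[c_i],\qquad a_i=c_i\one_{\{c_i<q_i\}},\qquad z_i=\E[a_i]/q_i\in[0,1),
\]
with $z_i=0$ if $q_i=0$. The number $q_i$ is the probability that $i$ wins in $\Gamma$, so $\sum_iq_i\leq1$. We call $q_i$ the \emph{list cutoff} and $a_i$ the \emph{premium cutoff}. Note that $a_i\leq q_i$.

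\medskip\noindent\textbf{Step 2: the allocation.} Fix parameters $\alpha_i\in[1-z_i/2,1]$ and $\kappa_i\in[0,1]$. For each agent, the new mechanism computes $x_i$ from her report and draws $c_i$. It also draws a time $\tau_i$ uniformly from $[0,z_i]$ and Bernoulli variables $I_i,J_i$ with means $\alpha_i,\kappa_i$. All draws are independent.

Agents are visited in \emph{decreasing} order of $\tau_i$, with ties broken by index. Let $A_i$ be the event that nobody visited before $i$ has accepted an offer. Agent $i$ receives
\begin{itemize}[nosep]
\item no offer, with cutoff $r_i=0$, if $I_i=0$;
\item a list offer, with cutoff $r_i=q_i$, if $I_i=J_i=1$ and $A_i$ occurs;
\item a premium offer, with cutoff $r_i=a_i$, otherwise.
\end{itemize}
She \emph{accepts} if $x_i<r_i$. The last agent to accept gets the object. If nobody accepts, it is not sold.

Let $L_i$ and $P_i$ be the events that $i$ receives a list offer and a premium offer. Let $S_i$ be the event that no agent $j$ visited after $i$ has both $I_j=1$ and $x_j<a_j$. Once $i$ accepts, all later offers are premium offers. Thus $i$ wins if and only if she accepts and $S_i$ occurs. The events $L_i,P_i,S_i$ do not depend on $(x_i,c_i)$.

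If $z_j=0$, then $\Pr(x_j<a_j)=0$. Otherwise $\Pr(x_j<a_j)=z_jq_j$ and $\Pr(\tau_j\leq\tau_i)\leq\E[\tau_i]/z_j=z_i/(2z_j)$. A union bound gives, for all parameter values,
\begin{equation}\label{eq:survive}
\Pr(S_i^c)\leq\sum_{j\neq i:\,z_j>0}z_jq_j\frac{z_i}{2z_j}\leq\frac{z_i}2.
\end{equation}

\medskip\noindent\textbf{Step 3: the parameters.} We show that $(\alpha,\kappa)$ can be chosen so that, for every $i$,
\begin{equation}\label{eq:calib}
\Pr(P_i\cap S_i)=\frac12,\qquad\Pr(L_i\cap S_i)=\frac{1-z_i}2,\qquad\Pr(L_i)\leq\frac12 .
\end{equation}
Let $\sigma_i=\Pr(S_i)$ and $\pi_i=\Pr(A_i\cap S_i)$. Both are polynomials in $(\alpha,\kappa)$. Since $A_i$ and $S_i$ do not depend on $(I_i,J_i)$,
\[
\Pr\big((L_i\cup P_i)\cap S_i\big)=\alpha_i\sigma_i,\qquad \theta_i:=\Pr(L_i\cap S_i)=\alpha_i\kappa_i\pi_i.
\]
Consider the map
\[
\alpha_i\mapsto\frac{1-z_i/2}{\sigma_i},\qquad\kappa_i\mapsto\frac{1-z_i}{\max\{2\alpha_i\pi_i,\,1-z_i\}}.
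\]
By \eqref{eq:survive} and $z_i<1$, it is continuous and sends $\prod_i([1-z_i/2,1]\times[0,1])$ into itself. Take a fixed point, which exists by Brouwer's theorem. There $\alpha_i\sigma_i=1-z_i/2$ and $\theta_i\leq(1-z_i)/2$. Hence
\[
\Pr(k=i)=\theta_iq_i+\Big(1-\frac{z_i}2-\theta_i\Big)z_iq_i\leq\frac{1-z_i}2q_i+\frac12z_iq_i=\frac{q_i}2 .
\]
So the object remains unsold with probability at least $1/2$.

An agent $j$ with $I_j=1$ and $x_j<a_j$ accepts either kind of offer. If the object remains unsold, both $A_i$ and $S_i$ therefore occur. Thus $\pi_i\geq1/2$ and $2\alpha_i\pi_i\geq\alpha_i\geq1-z_i$. The fixed point equation for $\kappa_i$ now gives $\theta_i=(1-z_i)/2$, and both equalities in \eqref{eq:calib} follow. Finally, $\Pr(L_i)\leq\theta_i+\Pr(S_i^c)\leq1/2$ by \eqref{eq:survive}. We also record that $\Pr(k=i)=q_i/2$.

\medskip\noindent\textbf{Step 4: disclosure.} Let $K_i^1(\cdot\mid v)$ be the distribution of the posterior $\mu_i$ in $\Gamma$, conditional on $v_i=v$ and $k=i$. Let $K_i^0(\cdot\mid v)$ be its distribution conditional on $v_i=v$ and $k\neq i$. By Bayes' rule and iterated expectations,
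\begin{equation}\label{eq:bayes}
\text{in $\Gamma$, the distribution of $v_i$ given $(\one_{\{k=i\}},\mu_i)$ is $\mu_i$.}
\end{equation}
For $q_i>0$, let $H_i(x)=q_i^{-1}\int_0^xQ_i(w_i(y))\,dy$ be the distribution function of $i$'s quantile when she wins in $\Gamma$. Since $H_i(x)\leq x/q_i$, its generalized inverse satisfies $H_i^{-1}(p)\geq q_ip$.

The mechanism produces a message $o_i$ about each agent. The message states which of the following three cases applies.
\begin{enumerate}[label=(\alph*),nosep]
\item Agent $i$ accepts. Put $x_i^*=H_i^{-1}(x_i/r_i)$ and draw $\nu_i$ from $K_i^1(\cdot\mid w_i(x_i^*))$. The message includes $(r_i,\nu_i)$.
\item Agent $i$ receives no list offer and $c_i\leq x_i$, so that she does not accept. Draw $\nu_i$ from $K_i^0(\cdot\mid w_i(x_i))$. The message includes $\nu_i$.
\item Neither of these holds. The message includes nothing further.
\end{enumerate}
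The public signal is $s=(\tau_j,I_j,J_j,o_j)_{j=1}^n$. It determines $k$ and the kind of offer each agent received.

Let $\omega_i$ collect $v_i,\xi_i,c_i$ and the randomness used to draw $\nu_i$. Let $Z_i$ collect $(\tau_j,I_j,J_j)_{j=1}^n$ and $(\omega_j)_{j\neq i}$. Then $Z_i$ is independent of $\omega_i$, and it determines both $S_i$ and the kind of offer that $i$ receives. The message $o_i$ is a function of that kind and of $\omega_i$, and $s$ is a function of $(Z_i,o_i)$. The distribution of $v_i$ given $(Z_i,o_i)$ thus depends only on the kind of offer and on $o_i$. Both are public, so this distribution is the aftermarket's posterior $\mu_i$.

In case (a), conditional on $Z_i$ and $r_i$, the ratio $x_i/r_i$ is uniform. So $(w_i(x_i^*),\nu_i)$ is distributed as $(v_i,\mu_i)$ is in $\Gamma$ given $k=i$. By \eqref{eq:bayes}, $w_i(x_i^*)$ has distribution $\nu_i$ given $(Z_i,o_i)$. Moreover $x_i^*\geq q_ix_i/r_i\geq x_i$, so $v_i\geq w_i(x_i^*)$ almost surely. Hence $\nu_i\preceq\mu_i$. Monotonicity and $\Pr(k=i)=q_i/2$ give
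\begin{equation}\label{eq:win}
\E\big[\Phi_i(\mu_i)\one_{\{k=i\}}\big]\geq\E\big[\Phi_i(\nu_i)\one_{\{k=i\}}\big]=\tfrac12\E_\Gamma\big[\Phi_i(\mu_i)\one_{\{k=i\}}\big].
\end{equation}

Case (b) has probability $\Pr(L_i^c)(1-q_i)$. Conditional on it and on $Z_i$, the quantile $x_i$ has density $(1-Q_i(w_i(x)))/(1-q_i)$. So $(v_i,\nu_i)$ is distributed as $(v_i,\mu_i)$ is in $\Gamma$ given $k\neq i$, and \eqref{eq:bayes} gives $\mu_i=\nu_i$. Since $\Psi_i\geq0$ and $\Pr(L_i^c)\geq1/2$,
\begin{equation}\label{eq:lose}
\E\big[\Psi_i(\mu_i)\one_{\{k\neq i\}}\big]\geq\tfrac12\E_\Gamma\big[\Psi_i(\mu_i)\one_{\{k\neq i\}}\big].
\end{equation}

\medskip\noindent\textbf{Step 5: transfers and incentives.} Fix a version of the posteriors $\mu_i$ as functions of $s$, and charge
\[
t_i=\big(w_i(r_i)+\Phi_i(\mu_i)\big)\one_{\{k=i\}}+\Psi_i(\mu_i)\one_{\{k\neq i\}}.
\]
Then $|t_i|\leq\sup|g_i|$. The transfers are functions of $s$, so publishing them leaves the posteriors unchanged. After any reports and draws, agent $i$'s utility is
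\[
\big(v_i-w_i(r_i)\big)\one_{\{x_i<r_i\}}\one_{S_i}.
\]
Her report affects neither $r_i$ nor $S_i$. By \eqref{eq:price}, truth-telling maximizes this expression and makes it nonnegative. The mechanism is therefore universally truthful and admissible.

\medskip\noindent\textbf{Step 6: accounting.} Let $h$ be bounded and nonincreasing on $[0,1]$. By \eqref{eq:calib} and the identity $(1-z_i)q_i=\E[c_i\one_{\{c_i\geq q_i\}}]$,
\begin{equation}\label{eq:h}
\E\big[h(r_i)\one_{\{k=i\}}\big]=\tfrac12\E[a_ih(a_i)]+\tfrac12(1-z_i)q_ih(q_i)=\tfrac12\E\big[c_i\,h(\min\{c_i,q_i\})\big]\geq\tfrac12\E[c_ih(c_i)].
\end{equation}
Take $h=w_i$, add \eqref{eq:win} and \eqref{eq:lose}, and compare with \eqref{eq:hidden}. This gives $\E[t_i]\geq\frac12\E_\Gamma[t_i]$. Next take $h(r)=r^{-1}\int_0^rw_i(x)\,dx$, with $h(0)=w_i(0)$. Then \eqref{eq:h} reads $\E[v_i\one_{\{k=i\}}]\geq\frac12\E_\Gamma[v_i\one_{\{k=i\}}]$. Adding \eqref{eq:win} and \eqref{eq:lose} proves the claim about gross payoffs.
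\end{proof}

The proof can be read as follows. With hidden payments, a high type serves the seller twice: she pays a high price, and she lends her reputation to the types pooled with her. With public payments the seller has to divide these two tasks between different events. Premium offers collect the high prices. List offers replace all low prices by a single one, at which a winner looks at least as good as she did in $\Gamma$.

An agent with small $z_i$ needs each kind of offer to be honored nearly half of the time, so she must almost never be displaced. But she also accepts premium offers rarely, so she seldom displaces anyone else. Visiting such agents late reconciles the needs of all agents, which is the content of \eqref{eq:survive}. The same inequality keeps the probability of a list offer at or below one half. This leaves enough room to reproduce half of the losers' reputational payoffs.

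The upper bound on public revenue in part (ii) uses no incentive constraint. It therefore applies equally to the approximate equilibria of \citet{BP26}.

\begin{rem}[Dispensing with signals]\label{rem:nosignal}
As in \citet{BP26}, the signal can be written into a payment. Take an admissible public transfers mechanism, a number $\eta>0$, and a Borel injection $f$ of the observations $(k,s,\mathbf t)$ into $[0,1)$. Round $t_1-\eta$ at random, without bias, to an adjacent point of $\eta(\mathbb Z+f(k,s,\mathbf t))$. Charge agent $1$ this amount and send no signal. The new payment is at most $t_1$. It reveals the old observation and nothing more about values, and its mean is $t_1-\eta$. The mechanism remains admissible and loses revenue $\eta$. Thus $R^p$ is the same with and without signals.
\end{rem}

We now let the winner's payoff depend on her value and on the belief in a non-separable way. A signaling mechanism is a \emph{cutoff mechanism} if for each $i$ there is a random pair $(b_i,s_i)$, with $b_i\in V_i\cup\{\infty\}$, such that
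\[
\Pr(k=i,\ s\in B\mid i\text{ reports }v)=\Pr(b_i\leq v,\ s_i\in B)
\]
for all $v\in V_i$ and all Borel sets $B$. This is the reduced form of the cutoff rules of \citet{Dworczak}. The signal is informative about the winner only through the threshold she had to meet.

\begin{thm}[Cutoff Mechanisms]\label{thm:cutoff}
Suppose that payoffs are winner-only and monotone, and let $\Gamma$ be an admissible cutoff mechanism. There is an admissible, universally truthful public transfers mechanism in which only the winner pays, $|t_i|\leq\sup|u_i|$, and each agent's ex ante expected payment and gross payoff are at least half of their values in $\Gamma$. For every $n$, the factor $1/2$ for revenue cannot be improved.
\end{thm}

\begin{proof}
The signaling mechanism in the proof of Theorem~\ref{thm:main}(ii) is a cutoff mechanism. Taking $\Psi_i=0$ there proves the last claim.

Let $c_i$ be the prior probability of the interval $[b_i,\infty)$. For $x>0$, we have $b_i\leq w_i(x)$ if and only if $x\leq c_i$. Write $\mu_i^{s}$ for the posterior in $\Gamma$ after $k=i$ and signal $s$. Lemma~\ref{lem:rev}, applied off the atoms of $c_i$, gives
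\begin{equation}\label{eq:cutrev}
\E_\Gamma[t_i]\leq\E\big[c_i\,u_i(w_i(c_i),\mu_i^{s_i})\big].
\end{equation}
Define $q_i,a_i,z_i$ as in Step 1, but conditionally on $s_i$. That is, $q_i=\E[c_i\mid s_i]$, $a_i=c_i\one_{\{c_i<q_i\}}$ and $z_iq_i=\E[a_i\mid s_i]$. Then $\sum_i\E[q_i]\leq1$.

Let $F_i^r$ be the distribution of $w_i(x)$ for $x$ uniform on $[0,r]$. When $q_i>0$, the posterior $\mu_i^{s_i}$ is the distribution of $w_i(x)$ for $x$ with density $\Pr(c_i>x\mid s_i)/q_i\leq1/q_i$. Hence
\begin{equation}\label{eq:dom}
\mu_i^{s_i}\preceq F_i^r\qquad\text{whenever }0<r\leq q_i.
\end{equation}

The new mechanism draws $(c_i,s_i)$ independently across agents. Given these, it draws $\tau_i$ uniformly from $[0,z_i]$ and $\tau_i'$ uniformly from $[z_i,1]$. Agent $i$'s \emph{score} is $\tau_i$ if $x_i<a_i$, it is $\tau_i'$ if $a_i\leq x_i<q_i$, and it is $\infty$ otherwise. Given $s_i$, her score is at most $p\in[0,1]$ with probability $pq_i$. So the lowest score $m_i$ among her rivals satisfies $\Pr(m_i\leq p)\leq p$.

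Label agent $i$ \emph{list} if $\tau_i'<m_i$, \emph{premium} if $\tau_i<m_i\leq\tau_i'$, and \emph{none} otherwise. Given $(c_i,s_i)$,
\[
\Pr(\text{list})\geq1-\frac{1+z_i}2=\frac{1-z_i}2,\qquad\Pr(\text{list or premium})\geq1-\frac{z_i}2.
\]
Rank the labels as list, premium, none, from high to low. Using an independent draw, lower the label so that both inequalities become equalities. Set $r_i=q_i$, $a_i$ or $0$ according to the final label. If $x_i<r_i$, then $i$'s score is strictly below all others, so this happens for at most one agent. Give her the object, announce $r_i$, and charge her $u_i(w_i(r_i),F_i^{r_i})$.

The cutoff $r_i$ does not depend on $i$'s report. The winner's posterior is therefore $F_i^{r_i}$. By \eqref{eq:price} and monotonicity of $u_i$ in $v$, the mechanism is universally truthful and admissible.

Let $h(r,\mu)$ be bounded, Borel, nonincreasing in $r$ and nondecreasing in $\mu$, and put $\hat c_i=\min\{c_i,q_i\}$. The computation in \eqref{eq:h}, made conditionally on $s_i$, and \eqref{eq:dom} give
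\[
\E\big[h(r_i,F_i^{r_i})\one_{\{k=i\}}\big]=\tfrac12\E\big[c_i\,h(\hat c_i,F_i^{\hat c_i})\big]\geq\tfrac12\E\big[c_i\,h(c_i,\mu_i^{s_i})\big].
\]
For payments, take $h(r,\mu)=u_i(w_i(r),\mu)$ and use \eqref{eq:cutrev}. For gross payoffs, take $h(r,\mu)=\int u_i(v,\mu)\,dF_i^r(v)$.
\end{proof}

Theorem~\ref{thm:main} restricts payoffs and allows every mechanism as a benchmark. Theorem~\ref{thm:cutoff} drops separability and restricts the benchmark. The next result shows that a constant guarantee fails if monotonicity is removed, or if both of these restrictions are.

\begin{thm}[Limits of the Guarantee]\label{thm:limits}
Consider winner-only payoffs, and environments with $R^s>0$.
\begin{enumerate}[label=(\roman*)]
\item With $n$ agents and separable payoffs with $\Phi_i\geq0$, not necessarily monotone, the infimum of $R^p/R^s$ is $1/(n+1)$. It is approached with identically distributed values and continuous, concave $\Phi_i$.
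\item With one agent and continuous, nonnegative, monotone payoffs, not necessarily separable, the infimum of $R^p/R^s$ is $0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\Gamma$ be an admissible signaling mechanism. With $N_i$ as in Step 1, its revenue is the sum of the $n+1$ terms
\[
\textstyle\sum_j\E[N_j(v_j)]\qquad\text{and}\qquad\E_\Gamma[\Phi_i(\mu_i)\one_{\{k=i\}}],\quad i=1,\dots,n.
\]
Each term is at most $R^p$. For the first, keep the allocation, publish all reports, and charge agent $j$ the amount $(v+\Phi_j(\delta_v))\one_{\{k=j\}}-U_j(v)$ after report $v$. Every type obtains the same interim utility from every report as in $\Gamma$, and ex post participation holds. For the term of agent $i$, simulate $\Gamma$ and publish its allocation and signal, but always give the object to $i$ and charge only her, the amount $\Phi_i(\mu_i)$. Hence $R^s\leq(n+1)R^p$.

For tightness, let the values be $0$, $1$ and $H=1+\varepsilon$, with probabilities $\varepsilon$, $1-2\varepsilon$ and $\varepsilon$. Send no signal and allocate to a highest report, breaking ties uniformly. If all reports are $0$, sell only with probability $\varepsilon$. Let $q$ be an agent's probability of winning, and let $\mu^*$ be a winner's posterior, which has full support. As $\varepsilon\to0$, we have $Q(0)\to0$, $Q(1)\to1/n$, $Q(H)\to1$ and $q\to1/n$. Define
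\[
\Phi_i(\mu)=n\min_{v\in\{0,1,H\}}\frac{\mu(v)}{\mu^*(v)}.
\]
Charge the winner $\Phi_i(\mu^*)=n$, in addition to the net payments $N(0)=0$, $N(1)=Q(1)-Q(0)$ and $N(H)=N(1)+H(Q(H)-Q(1))$. This is admissible, so $R^s\geq n+1-o(1)$.

Now take any admissible public transfers mechanism. Let $E_i$ be the public event $\{k=i,\ \mu_i(0)>0\}$, and let $\theta_i=\Pr(E_i\mid v_i=H)$. Since $\Phi_i(\mu)=0$ when $\mu(0)=0$, and $\mu^*(H)=\varepsilon Q(H)/q$,
\[
\E\big[\Phi_i(\mu_i)\one_{\{k=i\}}\big]\leq\frac{n\,\E[\mu_i(H)\one_{E_i}]}{\mu^*(H)}=\frac{nq}{Q(H)}\,\theta_i=(1+o(1))\theta_i.
\]
On $E_i$, Lemma~\ref{lem:cert} gives $t_i\leq\Phi_i(\mu_i)$. With ex post participation this implies $U_i(H)\geq\theta_i$. Type $1$ can report $H$, so $U_i(1)\geq\theta_i-\varepsilon$. Revenue equals gross payoffs minus utilities, and is therefore at most
\[
1+\varepsilon+\sum_i\big[(1+o(1))\theta_i-(1-2\varepsilon)(\theta_i-\varepsilon)\big]=1+o(1),
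\]
uniformly over mechanisms. This proves (i).

\medskip

(ii) Fix an integer $d\geq2$. Let $V=\{0,2,4,\dots,2^d\}$, with $\Pr(v\geq2^j)=2^{-j}$ for $j=1,\dots,d$. Then $\Pr(v=0)=1/2$ and $\E[v]=(d+1)/2$. For small $\eta>0$ define
\[
\lambda(\mu)=\frac1\eta\int_\eta^{2\eta}\mu^{-1}(p)\,dp,\qquad\beta(\mu)=\max\{0,\,1-\mu(0)/\eta\},
\]
where $\mu^{-1}(p)=\min\{v:\mu([0,v])\geq p\}$. Both functions are continuous and nondecreasing in $\mu$. Let $u(0,\mu)=0$, and for $v>0$ let
\[
u(v,\mu)=(1-\beta)\,\frac{\lambda+\min\{v,\lambda\}}2+\beta\max\{v,\lambda\}.
\]
This expression is nondecreasing in $v$, $\lambda$ and $\beta$, so payoffs are monotone.

With hidden transfers, let type $2^j$ always win, with signal $j$. Let type $0$ win with signal $j$ just often enough that the posterior after that signal is $(1-\eta)\delta_{2^j}+\eta\delta_0$. Type $0$ then wins with total probability $\eta/(1-\eta)\leq2\eta$. After signal $j$ we have $\beta=0$ and $\lambda=2^j$. So every type's gross payoff is at most $2^j$, with equality for type $2^j$. Charge nothing after report $0$, and charge $2^j-2^{d+1}\eta$ after report $2^j$. A positive type obtains $2^{d+1}\eta$ from the truth and no more from any other report. For small $\eta$, type $0$ does not gain by lying either. Hence $R^s\geq(d+1)/2-O(\eta)$. Here and below, the constant in $O(\eta)$ depends only on $d$.

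Take any admissible public transfers mechanism. Since $\lambda(\mu)\leq\mu^{-1}(2\eta)$, the event $\{v<\lambda(\mu)\}$ has probability at most $2\eta$. It thus has probability $O(\eta)$ conditional on each type. Let $G$ be the event that the agent wins and $v\geq\lambda(\mu)$. For $j\geq1$ put
\[
B_j=\E[\beta\one_G\mid v=2^j]\leq1,\qquad Y_j=\E[(1-\beta)\lambda\one_G\mid v=2^j]\leq2^j,\qquad U^*=U(2).
\]
For positive $v\geq\lambda$ we have $u(v,\mu)=\beta v+(1-\beta)\lambda$. This and the constraint that type $2^{j+1}$ not report $2^j$ give
\[
T(2^j)\leq2^jB_j+Y_j-U(2^j)+O(\eta),\qquad U(2^{j+1})\geq U(2^j)+2^jB_j.
\]

Next let type $2$ report $2^j$, and apply Lemma~\ref{lem:cert} to each outcome. If she loses, she pays at most $0$. If she wins and $\mu(0)>0$, she pays at most $u(0,\mu)=0$ and her gross payoff is at least $(1-\beta)\lambda/2$. If she wins and $\mu(0)=0$, then $\beta=1$ and she pays at most $\max\{\min\operatorname{supp}\mu,\lambda\}=\lambda\leq u(2,\mu)$. It follows that $U^*\geq Y_j/2$. Combining these inequalities,
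\[
T(2^j)\leq\Big[2^jB_j-\sum_{1\leq l<j}2^lB_l\Big]+\Big[\min\{2^j,2U^*\}-U^*\Big]+O(\eta).
\]
Multiply by $\Pr(v=2^j)$ and sum over $j\geq1$. Because $\Pr(v=2^j)=\Pr(v>2^j)$ for $j<d$, the first brackets contribute $B_d\leq1$. Because $\E[\sqrt v]\leq\sum_{j\geq1}2^{-j/2}<3$, the second brackets contribute at most $3\sqrt{2U^*}-U^*/2\leq9$. Finally, $T(0)\leq0$. Thus $R^p\leq10+O(\eta)$. Letting $\eta\to0$ and then $d\to\infty$ proves (ii).
\end{proof}

The theorems describe the worst case. We close by identifying the signaling mechanisms that lose nothing. Call $\Gamma$ \emph{approximable} if there is a sequence of public transfers mechanisms with ex post participation along which three things happen: the largest gain from misreporting tends to zero, the distribution of each $(v_i,k,\mu_i)$ converges weakly to that in $\Gamma$, and each interim payment converges to $T_i$ in $L^1$.

\begin{prop}\label{prop:approx}
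Suppose that each $u_i$ and $\Psi_i$ is continuous, with the weak topology on beliefs. An admissible signaling mechanism $\Gamma$ is approximable if and only if, for every $i$,
\[
D_i(v):=\E_\Gamma\big[\underline g_i(k,\mu_i)\mid i\text{ reports }v\big]-T_i(v)\geq0
\]
for almost every $v$ under the prior.
\end{prop}

\begin{proof}
The map $\mu\mapsto\min\operatorname{supp}\mu$ is upper semicontinuous, and hence so is $\underline g_i$. For continuous $h\geq0$, Lemma~\ref{lem:cert} gives $\E[h(v_i)T_i(v_i)]\leq\E[h(v_i)\underline g_i(k,\mu_i)]$ in each mechanism of the sequence. By the portmanteau theorem the inequality holds in $\Gamma$. This proves necessity.

For sufficiency we use the rare event of \citet{BP26}, now only for refunds. Let $C$ bound every $|g_i|$. Run $\Gamma$ and toss a public coin. With probability $1-\delta$, publish $s$ and charge $\underline g_i(k,\mu_i)$. With probability $\delta$, publish the reports and charge $-C-(1-\delta)D_i(v)/\delta$ after report $v$. Ex post participation holds. Interim payments are $(1-\delta)T_i-\delta C$, beliefs are unchanged with probability at least $1-\delta$, and the gain from misreporting is at most $2C\delta$. Let $\delta\to0$.
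\end{proof}

\section{Conclusion}\label{sec:conc}

Public payments and ex post participation are each essentially free on their own, and costly together. With independent values and separable, monotone reputational payoffs, the worst-case cost is exactly half of the revenue, whatever the number of bidders. In that worst case, large refunds, approximate equilibria and Bayesian incentives offer no advantage over a universally truthful mechanism with bounded payments. The cost can be much larger if bidders want something other than a high reputation, or if reputation interacts freely with their values.

Several questions remain. The example in Theorem~\ref{thm:limits}(ii) imposes no single-crossing condition, and we do not know whether such a condition restores a constant share of the unrestricted optimum. We have not determined the best constant for smooth, regular priors. Nor have we treated correlated values, or payoffs that depend on beliefs about rivals.

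\begin{thebibliography}{99}

\bibitem[Alaei(2014)]{Alaei} Alaei, S. (2014), `Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers', \emph{SIAM Journal on Computing} 43(2), 930--972.

\bibitem[Babaioff et~al.(2009)]{BHK} Babaioff, M., Hartline, J. and Kleinberg, R. (2009), `Selling ad campaigns: Online algorithms with cancellations', \emph{ACM Conference on Electronic Commerce}.

\bibitem[Babaioff et~al.(2021)]{BILL} Babaioff, M., Immorlica, N., Li, Y. and Lucier, B. (2021), `Making auctions robust to aftermarkets', arXiv:2107.05853.

\bibitem[Bos and Pollrich(2025)]{BP25} Bos, O. and Pollrich, M. (2025), `Auctions with signaling bidders: Optimal design and information disclosure', \emph{Games and Economic Behavior} 151, 95--107.

\bibitem[Bos and Pollrich(2026)]{BP26} Bos, O. and Pollrich, M. (2026), `Signaling via money', arXiv:2610.03146.

\bibitem[Bos and Truyts(2021)]{BT} Bos, O. and Truyts, T. (2021), `Auctions with signaling concerns', \emph{Journal of Economics \& Management Strategy} 30(2), 420--448.

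\bibitem[Bulow and Roberts(1989)]{BR} Bulow, J. and Roberts, J. (1989), `The simple economics of optimal auctions', \emph{Journal of Political Economy} 97(5), 1060--1090.

\bibitem[Calzolari and Pavan(2006)]{CP} Calzolari, G. and Pavan, A. (2006), `Monopoly with resale', \emph{RAND Journal of Economics} 37(2), 362--375.

\bibitem[Chawla et~al.(2010)]{CHMS} Chawla, S., Hartline, J., Malec, D. and Sivan, B. (2010), `Multi-parameter mechanism design and sequential posted pricing', \emph{ACM Symposium on Theory of Computing}.

\bibitem[Dworczak(2020)]{Dworczak} Dworczak, P. (2020), `Mechanism design with aftermarkets: Cutoff mechanisms', \emph{Econometrica} 88(6), 2629--2661.

\bibitem[Eilat et~al.(2023)]{EEM} Eilat, R., Eliaz, K. and Mu, X. (2023), `Privacy preserving auctions', CEPR Discussion Paper 18662.

\bibitem[Giovannoni and Makris(2014)]{GM} Giovannoni, F. and Makris, M. (2014), `Reputational bidding', \emph{International Economic Review} 55(3), 693--710.

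\bibitem[Lee and Singla(2018)]{LS} Lee, E. and Singla, S. (2018), `Optimal online contention resolution schemes via ex-ante prophet inequalities', \emph{European Symposium on Algorithms}.

\bibitem[Myerson(1981)]{Myerson} Myerson, R. (1981), `Optimal auction design', \emph{Mathematics of Operations Research} 6(1), 58--73.

\end{thebibliography}
\end{document}
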